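# A SHORT PROOF OF LINEAR CONVERGENCE OF AN ADAPTIVE METHOD FOR VARIATIONAL INEQUALITIES WITH RELATIVELY STRONGLY MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Ablaev, Stonyakin, Alkousa and Pasechnyuk for adaptive mirror prox. The proof compares two values of the function minimized in the second half of an iteration. The acceptance test makes its minimum nonnegative, and the mean value theorem bounds its value at the solution. The argument works directly with weak solutions and uses neither continuity of the operator nor a passage to the limit. One extra term gives the estimates for $\delta$-generalized smooth operators.

**Keywords:** variational inequality · weak solution · relatively strongly monotone operator · relatively smooth operator · adaptive method · mean value theorem

## 1. INTRODUCTION

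Cohen, Sidford and Tian [2, Appendix D.1] proved linear convergence of a variant of Nemirovski's mirror prox method [3] for relatively smooth, relatively strongly monotone operators. An adaptive version was announced in [4] and analysed by Ablaev, Stonyakin, Alkousa and Pasechnyuk [1]. This note simplifies the proof of their main result, [1, Theorem 1], with the same algorithm, hypotheses and constants.

Let $Q\subseteq\mathbb R^n$ be closed and convex, and let $g:Q\to\mathbb R^n$. Throughout, $z_*\in Q$ is a weak solution of the variational inequality:
$$\langle g(x),z_*-x\rangle\le 0\qquad\text{for all }x\in Q.\tag{1}$$
Fix a convex differentiable function $d$ on $Q$, with Bregman divergence
$$V(y,x)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle\ge 0 .$$

**Definition 1** ([2]). For $\mu>0$, the operator $g$ is *relatively $\mu$-strongly monotone* if
$$\mu\langle\nabla d(y)-\nabla d(x),y-x\rangle\le\langle g(y)-g(x),y-x\rangle\qquad\text{for all }x,y\in Q.\tag{2}$$
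The left-hand side equals $\mu V(y,x)+\mu V(x,y)$, which is the form used in [1].

The simplest earlier proof that we know is the one in [2], which [1] follows. The same scheme appears in [5, proof of Lemma 6.8], and [6, Theorem 3.4] extends the estimate to divergences generated by operators. The two optimality conditions of an iteration are expanded into inequalities with three and five divergence terms. These are added, regrouped and combined with the smoothness inequality.

One then discards the term $\langle g(w_k),w_k-z_*\rangle-\mu V(z_*,w_k)$, where $w_k$ is the intermediate iterate. In [2] this is justified because $z_*$ is a *strong* solution, meaning that $\langle g(z_*),x-z_*\rangle\ge0$ on $Q$. In [1] the solution is weak and the step is left implicit. The usual way to complete it is a limiting argument in the manner of Minty [7]. Some argument is needed, since a strong solution may not exist.

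**Example 1.** Take $Q=\mathbb R$ and $d(x)=x^2/2$. Let $g(x)=x-2$ for $x<1$ and $g(x)=x$ for $x\ge1$. Then (2) holds with $\mu=1$, and (1) holds with $z_*=1$. There is no strong solution, because $g$ has no zero.

Our proof replaces the expansion, the regrouping and the limiting argument by two independent one-line sign checks, (10) and (11) below. The first does not involve the solution. The second does not involve the update rules.

The building blocks have known sources. Inequality (9) is a compact form of the standard proximal inequality of Chen and Teboulle [8], on which the earlier proofs also rest. The Euclidean version of our model $\ell$ underlies the merit function of Nesterov and Scrimali [9]. For $\mu=0$, the sign condition obtained in (10) is the inner stopping rule of [3]. Testing (1) inside a segment is Minty's device; here the mean value theorem selects a single point of the segment that gives exactly the required constant. None of these results is assumed below.

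Section 2 states and proves the main theorem. Section 3 treats $\delta$-generalized smoothness, and Section 4 concludes.

## 2. THE ADAPTIVE METHOD AND ITS CONVERGENCE FOR A RELATIVELY SMOOTH, STRONGLY MONOTONE OPERATOR

The operator $g$ is *relatively $L$-smooth* [2, 10] if
$$\langle g(y)-g(z),x-z\rangle\le LV(x,z)+LV(z,y)\qquad\text{for all }x,y,z\in Q.\tag{3}$$
The following method is [1, Algorithm 1]. As in that paper, the minima are assumed to be attained. Any minimizer may be chosen.

**Algorithm 1.** The input is $L_0>0$, $\mu>0$ and $d$. Take $z_0\in\operatorname{arg\,min}_Q d$, and for $k=0,1,\dots$ do the following.

1. Put $z=z_k$. For $M=L_k/2,\ L_k,\ 2L_k,\dots$ compute
$$w\in\operatorname*{arg\,min}_{x\in Q}\{\langle g(z),x\rangle+MV(x,z)\},\tag{4}$$
$$p\in\operatorname*{arg\,min}_{x\in Q}\{\langle g(w),x\rangle+MV(x,z)+\mu V(x,w)\},\tag{5}$$
and stop at the first $M$ for which
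$$\langle g(z)-g(w),p-w\rangle\le MV(w,z)+MV(p,w).\tag{6}$$
2. Set $L_{k+1}=M$, $w_k=w$ and $z_{k+1}=p$.

**Theorem 1** ([1, Theorem 1]). *Let $g$ be relatively $\mu$-strongly monotone and let $z_*$ satisfy (1). After $N$ iterations of Algorithm 1,*
$$V(z_*,z_N)\le\prod_{i=1}^{N}\Big(1+\frac{\mu}{L_i}\Big)^{-1}V(z_*,z_0).\tag{7}$$
*If $g$ is also relatively $L$-smooth and $L_0\le2L$, then every search for $M$ terminates, and*
$$V(z_*,z_N)\le\Big(1+\frac{\mu}{2L}\Big)^{-N}V(z_*,z_0).\tag{8}$$

*Proof.* Fix an iteration, with accepted values $M,w,p$, and put
$$\ell(x)=\langle g(w),x-w\rangle+\mu V(x,w),$$
$$\varphi(x)=\ell(x)+MV(x,z),\qquad \psi(x)=\langle g(z),x-w\rangle+MV(x,z).$$
By (4) and (5), $w$ minimizes $\psi$ and $p$ minimizes $\varphi$ on $Q$.

If $a$ minimizes a function $f$ on $Q$ and $f-c\,d$ is affine, then for $x\in Q$
$$cV(x,a)=f(x)-f(a)-\langle\nabla f(a),x-a\rangle\le f(x)-f(a).\tag{9}$$
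This applies to $\psi$ with $c=M$ and to $\varphi$ with $c=M+\mu$.

*First, $\varphi(p)\ge0$.* Using in turn $V\ge0$, the test (6), and (9) for $\psi$, we have
$$\psi(p)-\varphi(p)\le\langle g(z)-g(w),p-w\rangle\le\psi(w)+MV(p,w)\le\psi(p).\tag{10}$$

*Second, $\ell(z_*)\le0$.* Since $\ell(w)=0$, the mean value theorem gives a point $y=w+t(z_*-w)\in Q$, with $0<t<1$, such that
$$\ell(z_*)=\langle g(w)+\mu\nabla d(y)-\mu\nabla d(w),\,z_*-w\rangle\le\langle g(y),z_*-w\rangle\le0.\tag{11}$$
The first inequality is (2) for the pair $w,y$, divided by $t$. The second is (1) at $y$, divided by $1-t$.

Now (9) for $\varphi$ gives
$$(M+\mu)V(z_*,p)\le\varphi(z_*)-\varphi(p)\le MV(z_*,z),\tag{12}$$
and (7) follows by induction.

Under (3), every trial value $M\ge L$ passes (6), so the search terminates. Either $L_{k+1}=L_k/2$, or $L_{k+1}/2$ was rejected and is therefore less than $L$. Hence $L_0\le2L$ implies $L_k\le2L$ for all $k$, and (8) follows from (7). $\square$

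**Remark 1.** Line (11) is valid for every $w\in Q$, and (4) and (6) serve only to ensure that $\varphi(p)\ge0$. So (7) holds for any rule that chooses $w\in Q$ and $M>0$ with $\min_Q\varphi\ge0$ and then takes step (5).

## 3. EXTENSION TO OPERATORS SATISFYING A $\delta$-GENERALIZED SMOOTHNESS CONDITION

Section 3 of [1] relaxes (3) to
$$\langle g(y)-g(z),x-z\rangle\le LV(x,z)+LV(z,y)+\delta\qquad\text{for all }x,y,z\in Q,\tag{13}$$
where $\delta>0$. This class contains discontinuous operators. For instance, the operator of Example 1 satisfies (13) with $L=1+2/\delta$.

Algorithms 2 and 3 of [1] are obtained from Algorithm 1 by adding a tolerance to the right-hand side of (6). The tolerance is $\delta$ for Algorithm 2 and $M\delta$ for Algorithm 3. Let $\delta_j$ be its value in the accepted step that produces $z_j$, so that $\delta_j=\delta$ or $\delta_j=L_j\delta$, respectively.

**Theorem 2** (cf. [1, Theorems 2 and 3]). *Assume (1) and (2). Run either algorithm for $N$ iterations, and put $P_j=\prod_{i=j+1}^N(1+\mu/L_i)^{-1}$, with $P_N=1$. Then*
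$$V(z_*,z_N)\le P_0V(z_*,z_0)+\sum_{j=1}^N\frac{\delta_j}{L_j+\mu}\,P_j.\tag{14}$$
*For Algorithm 3, suppose also that $L_0\le2L$ and that (13) holds with $L\delta$ in place of $\delta$, as it does under (13) when $L\ge1$. Then*
$$V(z_*,z_N)\le\Big(1+\frac{\mu}{2L}\Big)^{-N}V(z_*,z_0)+\Big(1+\frac{2L}{\mu}\Big)\delta.\tag{15}$$

*Proof.* Line (10) now gives $\varphi(p)\ge-\delta_{k+1}$, and (11) is unchanged. Thus (12) becomes
$$(L_{k+1}+\mu)V(z_*,z_{k+1})\le L_{k+1}V(z_*,z_k)+\delta_{k+1},$$
and induction gives (14).

Under the additional assumptions every $M\ge L$ is accepted, so $L_k\le2L$ for all $k$, as before. The sum in (14) is then at most
$$\delta\sum_{m\ge0}\Big(1+\frac{\mu}{2L}\Big)^{-m}=\Big(1+\frac{2L}{\mu}\Big)\delta.\qquad\square$$

For $\delta_j=\delta$, estimate (14) is [1, Theorem 2]. For $\delta_j=L_j\delta$, it implies the first estimate of [1, Theorem 3].

**Remark 2.** In [1, Theorem 3], estimate (15) is stated under (13) with no restriction on $L$. In that form it can fail when $L<1$. Take
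$$Q=[0,1],\quad d(x)=x^2/2,\quad \mu=10^{-2},\quad g(x)=\mu(2x-1),\quad \delta=2\mu,\quad L=L_0=\mu^2.$$
Then (2) and (13) hold, $z_0=0$ and $z_*=1/2$. The search terminates because $g$ is Lipschitz. Whatever $M$ is accepted, $w_0=\min\{1,\mu/M\}$ and
$$z_1=\frac{\mu(1-w_0)}{M+\mu}\le w_0(1-w_0)\le\frac14 .$$
Hence $V(z_*,z_1)\ge1/32$, whereas the right-hand side of (15) for $N=1$ is less than $0.023$. Theorem 1 is not affected.

## 4. CONCLUSION

The linear rate of adaptive mirror prox follows from two signs. The acceptance test gives $\varphi(z_{k+1})\ge0$, and relative strong monotonicity gives $\ell(z_*)\le0$ at a weak solution. This proves the main theorem of [1] in full, without evaluating $g$ at the solution. A tolerance in the test lowers the first bound by that tolerance and changes nothing else, so one argument covers all three algorithms of [1].
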